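\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LOPT}{\mathrm{LOPT}}
\newcommand{\M}{\mathcal M_+(\Omega)}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp stability of the barycentric projection in optimal partial transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear optimal partial transport (LOPT) embedding represents a positive measure by its barycentric projection with respect to a reference. Bai et al.\ proved that, for discrete measures, this projection induces an optimal partial plan, and that it recovers the optimal partial transport (OPT) cost to the reference when no mass is split. In this paper we give a sharp quantitative version, for arbitrary pairs of targets and any reference close to a log-concave density. If $\delta$ is the OPT cost between the targets plus the OPT error of the reference, then the OPT cost between the projections, the squared distance between the displacement fields, and the error caused by mass splitting are all $O(\delta^{1/3})$. For $N$-point clouds in dimension $d\ge2$, the LOPT discrepancy is $O((N^{2/d}\delta)^{1/3})$. None of these exponents can be improved.
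\end{abstract}

\section{Introduction}

Optimal partial transport (OPT) compares measures of different masses by allowing mass to be destroyed and created at a fixed price \cite{CM,Fig}. To compare many measures at low cost, Bai, Medri, Diaz Martin, Khan and Kolouri \cite{Bai} introduced the linear optimal partial transport (LOPT) embedding, modelled on linear optimal transport \cite{Wang}. Each target is matched once with a reference and replaced by its barycentric projection. Their main theorem \cite[Theorem 3.5]{Bai} says that, for discrete measures, the barycentric map solves the OPT problem between the reference and the projection. They deduce that the cost from the reference to the target is recovered if the plan is induced by a map \cite[Theorem 3.6]{Bai}. These results do not estimate the error when mass is split, and they do not compare two different targets, which is the purpose of the embedding.

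For balanced transport such comparisons are now well understood. Delalande and M\'erigot \cite{DM} proved that the Brenier map is $1/6$-H\"older in the target. The sharp exponent $1/3$ with respect to $W_2$ was obtained in \cite{OAI} for uniform references on convex bodies. It was extended to compactly supported log-concave references by Letrouit and Manole \cite{LM}, to strongly log-concave ones by Ruan \cite{Ruan}, and to all log-concave ones by Wang and Wang \cite{WW}. For a larger class of references, Ford \cite{Ford} proved stability of plans in both marginals, with exponent $1/4$ in $W_1$ for bounded densities, and a sharp quantitative uniqueness theorem.

These theorems prescribe both marginals of the plan. In OPT both transported marginals are unknown, and they do not depend on the data in a Lipschitz way, even on the line (Proposition \ref{sharp}). The usual reduction to a balanced problem \cite{CM} adds a point outside $\R^d$, after which the cost is no longer quadratic. When all of the target is transported, the source marginal is a Wasserstein projection onto a density constraint, and such projections were recently shown to be nonexpansive \cite{HZ,Prox}. We know of no earlier sharp estimate for the LOPT embedding.

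\textbf{Contributions:} We extend the two theorems of \cite{Bai} to arbitrary measures and plans, which is elementary, and then make them quantitative. Our main result, Theorem \ref{main}, controls the splitting error, the projections and the displacement fields with the optimal exponent. It assumes nothing about the masses, regularity or separation of the targets, and it allows discrete references. It also bounds the whole LOPT discrepancy for point clouds, with the optimal dependence on the number of points. The balanced one-third theorem for compactly supported log-concave references is a special case. The main new tool is a relaxed transport problem whose solution is Lipschitz stable and can be compared with the exact partial solution.

\textbf{Organization:} Section \ref{back} recalls OPT and LOPT. Section \ref{results} states the main theorem and the three estimates behind it. Section \ref{app} gives consequences. The proofs are in the appendix.

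\section{Background: OPT and LOPT}\label{back}

\subsection{Static Formulation of Optimal Partial Transport}

Fix a compact convex set $\Omega\subset\R^d$ with nonempty interior, and $\lambda>0$. Let $\M$ be the set of finite nonnegative Borel measures on $\Omega$. We write $|\cdot|$ for the Euclidean norm of a vector and for the total variation norm of a measure. For $\eta,\mu\in\M$, let $\Gamma_\le(\eta,\mu)$ consist of the measures $\gamma\ge0$ on $\Omega^2$ with marginals $\gamma_0\le\eta$ and $\gamma_1\le\mu$. The OPT cost, which plays the role of a squared distance, is
\[
\OPT(\eta,\mu)=\min_{\gamma\in\Gamma_\le(\eta,\mu)}\int|x-y|^2\,d\gamma+\lambda\big(|\eta|+|\mu|-2|\gamma|\big).
\]
The set of minimizers is denoted by $\Gamma^*_\le(\eta,\mu)$.

\subsection{Dual Formulation of Optimal Partial Transport}

Put $c(x,y)=|x-y|^2/2$ and $L=\max(\operatorname{diam}\Omega,\sqrt{2\lambda})$. Let $\mathcal S$ be the class of $L$-Lipschitz functions $p:\R^d\to\R$ such that $p+|\cdot|^2/2$ is convex. For $p\in\mathcal S$ define
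\[
Qp(y)=\inf_{x\in\R^d}\{p(x)+c(x,y)\},\quad S_p(x,y)=p(x)+c(x,y)-Qp(y),\quad T_p=\id+\nabla p .
\]
Then $Qp\le p$ and $Qp$ is $L$-Lipschitz. Also $S_p(x,y)\ge0$, with equality exactly when $y$ is a subgradient of $p+|\cdot|^2/2$ at $x$.

\begin{definition}
A \textbf{potential} for $\gamma\in\Gamma_\le(\eta,\mu)$ is a function $p\in\mathcal S$ with $0\le p\le\lambda$ and
\begin{equation}\label{pot}
S_p=0\quad\gamma\text{-a.e.},\qquad p=0\quad(\eta-\gamma_0)\text{-a.e.},\qquad Qp=\lambda\quad(\mu-\gamma_1)\text{-a.e.}
\end{equation}
\end{definition}

We use the duality theorem of \cite{CM} in the following form.

\begin{lemma}\label{dual}
A plan $\gamma\in\Gamma_\le(\eta,\mu)$ is optimal if and only if it has a potential.
\end{lemma}

\subsection{Barycentric Projection and LOPT Embedding}

Let $\mu^0,\mu^j\in\M$ and $\gamma^j\in\Gamma_\le^*(\mu^0,\mu^j)$. Write $\bar\mu^j=\gamma^j_0$, disintegrate $\gamma^j$ with respect to $\bar\mu^j$, and set
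\[
\hat T^j(x)=\int y\,\gamma^j(dy\,|\,x),\qquad \hat\mu^j=\hat T^j_\#\bar\mu^j,\qquad u^j=\hat T^j-\id .
\]
The measure $\hat\mu^j$ is the \textbf{OPT barycentric projection} of $\mu^j$, and $(u^j,\bar\mu^j)$ is the \textbf{LOPT embedding}. The \textbf{LOPT discrepancy}, in the form used for computations in \cite{Bai}, is
\[
\LOPT_{\mu^0}(\mu^i,\mu^j)=\int\min\big(|u^i-u^j|^2,2\lambda\big)\,d(\bar\mu^i\wedge\bar\mu^j)+\lambda|\bar\mu^i-\bar\mu^j| .
\]
These objects depend on the chosen optimal plans. Our upper bounds for them hold for every choice.

\section{Stability of the OPT Barycentric Projection}\label{results}

\subsection{Optimality and Sharp Stability}

We first remove the hypotheses of \cite[Theorems 3.5 and 3.6]{Bai}. The argument is the classical one from balanced transport \cite[Section 12.4]{AGS}.

\begin{proposition}\label{exact}
For all $\mu^0,\mu^j\in\M$ and $\gamma^j\in\Gamma_\le^*(\mu^0,\mu^j)$, the plan $(\id,\hat T^j)_\#\bar\mu^j$ belongs to $\Gamma_\le^*(\mu^0,\hat\mu^j)$. Moreover,
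\[
\OPT(\mu^0,\mu^j)=\OPT(\mu^0,\hat\mu^j)+\lambda\big(|\mu^j|-|\hat\mu^j|\big)+V(\gamma^j),
\]
where $V(\gamma^j)=\int|y-\hat T^j(x)|^2\,d\gamma^j$.
\end{proposition}

From now on, $\rho\in\M$ is a fixed nonzero measure with a \textbf{log-concave density} on $\R^d$. The letter $C$ denotes positive constants that depend only on $d,\Omega,\lambda,\rho$.

\begin{theorem}\label{main}
Let $\mu^0,\mu^i,\mu^j\in\M$, and assume $\delta_0:=\OPT(\rho,\mu^0)\le1$. Put $\delta=\delta_0+\OPT(\mu^i,\mu^j)$. For any optimal plans $\gamma^i,\gamma^j$ from $\mu^0$ to $\mu^i,\mu^j$,
\begin{gather}
0\le\OPT(\mu^0,\mu^j)-\OPT(\mu^0,\hat\mu^j)-\lambda\big(|\mu^j|-|\hat\mu^j|\big)\le C\delta_0^{1/3},\label{m1}\\
\OPT(\hat\mu^i,\hat\mu^j)+\int|u^i-u^j|^2\,d(\bar\mu^i\wedge\bar\mu^j)\le C\delta^{1/3}.\label{m2}
\end{gather}
If $d\ge2$ and each of $\mu^i,\mu^j$ is supported on at most $N$ points, then also
\begin{equation}\label{m3}
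\OPT(\hat\mu^i,\hat\mu^j)\le\LOPT_{\mu^0}(\mu^i,\mu^j)\le C\big(N^{2/d}\delta\big)^{1/3}.
\end{equation}
\end{theorem}

Each upper bound is attained up to a constant.

\begin{proposition}\label{sharp}
Let $\Omega=[-1,1]^d$. For each item below one can fix $\rho$ and $\lambda$ so that, for all $t\in(0,1/2)$ and all integers $n\ge1$, there are measures and optimal plans with the stated properties.
\begin{enumerate}
\item[(a)] $\delta_0\le Ct^3$ and $V(\gamma^j)\ge t/C$.
\item[(b)] $\mu^0=\rho$, $\delta\le Ct^3$ and $\OPT(\hat\mu^i,\hat\mu^j)\ge t/C$.
\item[(c)] For $d\ge2$: $\mu^0=\rho$, $N=3$, $\delta\le Ct^3$ and $\int|u^i-u^j|^2\,d(\bar\mu^i\wedge\bar\mu^j)\ge t/C$.
\item[(d)] For $d\ge2$: $N=n^d$, $N^{2/d}\delta\le Ct^3$ and $\LOPT_{\mu^0}(\mu^i,\mu^j)\ge t/C$.
\item[(e)] $\mu^0=\rho$, $N=n^d$, $N^{2/d}\delta\le C$ and $\LOPT_{\mu^0}(\mu^i,\mu^j)\ge1/C$.
\end{enumerate}
\end{proposition}

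Item (c) is the known obstruction from balanced transport \cite{OAI}. Item (b) is specific to partial transport, since in the balanced problem with reference $\rho$ the projection is the identity. By item (e), the LOPT discrepancy has no modulus of continuity with respect to OPT that is independent of $N$.

\subsection{A Relaxed Problem}

Suppose that the atoms of a discrete target are displaced. Instead of solving the new OPT problem, we let the mass received by each atom and its dual variable both deviate from their old values, and tie the two deviations together. The untransported mass is treated as one more atom, with index $0$. The resulting approximate solution satisfies linear estimates. Below, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the norms of $L^1(\rho)$ and $L^2(\rho)$.

\begin{proposition}\label{relax}
Let $\gamma=\sum_{k=1}^K\sigma_k\otimes\delta_{y_k}\in\Gamma_\le(\rho,\mu)$ have potential $p$, with $m_k:=|\sigma_k|>0$. Put $b_k=Qp(y_k)$, $b_0=0$, $\sigma_0=\rho-\gamma_0$ and $m_0=|\sigma_0|$. Let $y'_k\in\Omega$ be such that the pairs $(y_k,y'_k)$ are distinct and $\sum_{k\ge1}m_k|y_k-y'_k|^2\le W^2$.

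Then there are $z_0,\dots,z_K\in[-L^2,L^2]$ and a decomposition $\rho=\sum_{k=0}^K\sigma_k^*$ into nonnegative measures of masses $a_k\in[m_k/2,3m_k/2]$ with the following properties. The function
\[
p^*=\max\big\{z_0,\ b_1+z_1-c(\cdot,y'_1),\ \dots,\ b_K+z_K-c(\cdot,y'_K)\big\}
\]
belongs to $\mathcal S$, and the entry of index $k$ attains the maximum $\sigma_k^*$-a.e. For every bounded Lipschitz function $f$,
\begin{gather}
\sum_{k:\,m_k>0}\Big(m_kz_k^2+\frac{(a_k-m_k)^2}{m_k}\Big)\le CW^2,\label{r1}\\
\Big|\int f\,d(\sigma_0^*-\sigma_0)\Big|\le CW\big(\|f\|_\infty+\|\nabla f\|_2\big).\label{r2}
\end{gather}
\end{proposition}

Semi-discrete transport and displacement convexity also underlie the balanced result of \cite{OAI}, and \eqref{r2} is related to the nonexpansiveness theorems of \cite{HZ,Prox}. Our proof does not use those results.

\subsection{Changing the Target}

The function $p^*$ may violate the constraints $0\le p^*\le\lambda$. We compare it with an exact potential $p'$ by estimating the gradient of $(p^*-p'-\eps)_+$ at the level $\eps=W^{2/3}$. This gives the following.

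\begin{proposition}\label{target}
Let $\mu,\mu'\in\M$ and $\eps>0$ satisfy $\OPT(\mu,\mu')\le\eps^3$. There are $\gamma\in\Gamma_\le^*(\rho,\mu)$ and $\gamma'\in\Gamma_\le^*(\rho,\mu')$, with potentials $p$ and $p'$, such that
\[
\|T_p-T_{p'}\|_2^2+\OPT(\gamma_1,\gamma_1')\le C\eps .
\]
If $d\ge2$ and each of $\mu,\mu'$ is supported on at most $N$ points, these plans can be chosen so that also $|\gamma_0-\gamma_0'|\le CN^{2/(3d)}\eps$.
\end{proposition}

\subsection{Changing the Reference}

The last estimate passes from $\rho$ to a general, for instance discrete, reference.

\begin{proposition}\label{source}
Let $0<\eps\le1$, $\OPT(\rho,\mu^0)\le\eps^3$ and $\pi\in\Gamma_\le^*(\rho,\mu^0)$. Let $\gamma\in\Gamma_\le^*(\rho,\mu)$ have potential $p$. Let $\gamma'\in\Gamma_\le^*(\mu^0,\mu)$ have barycentric map $\hat T$, and put $\theta=d\gamma'_0/d\mu^0$. Then
\[
\int\theta(x')\,|\hat T(x')-T_p(x)|\,d\pi(x,x')+V(\gamma')+\OPT(\gamma_1,\gamma_1')\le C\eps .
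\]
If $d\ge2$ and $\mu$ is supported on at most $N$ points, then also
\[
\int\big|\theta(x')-1_{\{p>0\}}(x)\big|\,d\pi(x,x')\le CN^{2/(3d)}\eps .
\]
\end{proposition}

\section{Applications}\label{app}

\textbf{Approximation of the OPT cost:} Take $\mu^0=\rho$, $d\ge2$, and targets with at most $N$ points. Optimal plans are then induced by maps, so $\hat\mu^j=\gamma^j_1\le\mu^j$. By Proposition \ref{exact}, the same plan $\gamma^j$ is optimal for $\hat\mu^j$. Applying \eqref{m3} to the projections gives
\[
\OPT(\hat\mu^i,\hat\mu^j)\le\LOPT_\rho(\mu^i,\mu^j)\le CN^{2/(3d)}\,\OPT(\hat\mu^i,\hat\mu^j)^{1/3}.
\]
Thus LOPT is bi-H\"older equivalent to OPT on the transported parts of point clouds.

\textbf{Size of the reference:} Quantizing $\rho$ on a grid gives a reference with at most $N_0$ points and $\delta_0\le CN_0^{-2/d}$. For large $N_0$, the identity of \cite[Theorem 3.6]{Bai} then holds for every target and every optimal plan, up to an error $CN_0^{-2/(3d)}$. For $N$-point targets and $d\ge2$,
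\[
\LOPT_{\mu^0}(\mu^i,\mu^j)\le CN^{2/(3d)}\,\OPT(\mu^i,\mu^j)^{1/3}+C(N/N_0)^{2/(3d)} .
\]

\textbf{Balanced transport:} If all measures have mass one and $2\lambda>(\operatorname{diam}\Omega)^2$, then $\OPT=W_2^2$. For $\mu^0=\rho$, estimate \eqref{m2} gives $\|\hat T^i-\hat T^j\|_2\le CW_2(\mu^i,\mu^j)^{1/3}$, which recovers \cite{OAI} and \cite[Corollary 1.5]{LM}. In the balanced case, \eqref{m1} is closely related to \cite[Theorem 3.1]{Ford}.

\section{Summary}

Near a log-concave reference, the OPT barycentric projection is stable with the sharp exponent $1/3$, uniformly over all targets. The LOPT discrepancy has the same exponent on point clouds, with an unavoidable factor $N^{2/(3d)}$. We have not tracked the dependence of the constants on $\rho$, and we have not treated references with unbounded support, which \cite{WW} covers in the balanced case.

\appendix
\begin{center}\textbf{Appendix}\end{center}

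\section{Notation and Preliminary Estimates}

\begin{itemize}
\item The density of $\rho$ is bounded. It belongs to $BV(\R^d)$ by the coarea formula, because its superlevel sets are convex subsets of $\Omega$. It satisfies the Poincar\'e inequality $\inf_{a\in\R}\|\phi-a\|_2\le C\|\nabla\phi\|_2$ for Lipschitz $\phi$ \cite{Bob}.

\item Let $X,\tilde X$ have densities $h,\tilde h$ and be optimally coupled for the quadratic cost. Then $M=(X+\tilde X)/2$ has a density $h_{1/2}$, and $h_{1/2}(M)^2\le h(X)\tilde h(\tilde X)$ a.s. This follows from the Jacobian equation of \cite{Mc} and the inequality $\det\frac{I+A}2\ge\sqrt{\det A}$ for $A\succeq0$. By log-concavity, for $a,\tilde a>0$,
\begin{equation}\label{mid}
a\operatorname{Law}(X)\le\rho,\quad \tilde a\operatorname{Law}(\tilde X)\le\rho\quad\Longrightarrow\quad\sqrt{a\tilde a}\,\operatorname{Law}(M)\le\rho .
\end{equation}

\item The cost $\OPT$ is subadditive under addition of pairs of measures. Gluing two plans along the minimum of their middle marginals gives
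\begin{equation}\label{tri}
\OPT(\mu,\mu'')\le2\,\OPT(\mu,\mu')+2\,\OPT(\mu',\mu'').
\end{equation}
Restricting $\eta\wedge\eta'$ to $\{|T-T'|^2\le2\lambda\}$ and pushing forward by $(T,T')$ gives
\begin{equation}\label{push}
\OPT(T_\#\eta,T'_\#\eta')\le\int\min\big(|T-T'|^2,2\lambda\big)\,d(\eta\wedge\eta')+\lambda|\eta-\eta'| .
\end{equation}

\item The class $\mathcal S$ is closed under adding constants and under finite-valued suprema. It contains $(b-c(\cdot,y))_+$ whenever $b\le L^2/2$.

\item As in \cite{Fig}, the \emph{completion} of $\gamma\in\Gamma_\le(\eta,\mu)$ is $\tilde\gamma=\gamma+(\id,\id)_\#(\eta-\gamma_0)$. If $p$ is a potential for $\gamma$, then $p(x)=0$ implies $S_p(x,x)=0$, so $S_p=0$ $\tilde\gamma$-a.e. In particular, $\tilde\gamma=(\id,T_p)_\#\rho$ when $\eta=\rho$.

\item For $\tau>0$, we put $\psi_\tau(t)=\min(t_+/\tau,1)$.

\item For $p\in\mathcal S$, $U=p+|\cdot|^2/2$ and a differentiability point $x$, we put
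\[
B_x(e)=U(x+e)-U(x)-\nabla U(x)\cdot e\ge0,\qquad R_p(x,s)=\max_{|e|\le s}B_x(e).
\]
If $p,q\in\mathcal S$ and $g=p-q$, then for a.e.\ $x$ and all $x'$ with $|x-x'|\le s$,
\begin{equation}\label{taylor}
|g(x')-g(x)|\le|\nabla g(x)|\,|x-x'|+R_p(x,s)+R_q(x,s).
\end{equation}
\end{itemize}

Parts (a) and (b) of the next lemma are variants of estimates in \cite{CDM} and \cite[Section 2]{Ford}. Part (c) is a truncated reverse Poincar\'e inequality, as in \cite{DM,Ruan,WW}.

\begin{lemma}\label{tools}
Let $p,q\in\mathcal S$, $g=p-q$ and $s,\tau>0$.
\begin{enumerate}
\item[(a)] $\int R_p(x,s)\,d\rho(x)\le Cs^2$.
\item[(b)] If $p$ is differentiable at $x$ and $|x-x'|\le s$, then for every $y$,
\[
s\,|y-T_p(x)|\le S_p(x',y)+R_p(x,2s).
\]
\item[(c)] For bounded Lipschitz $\phi$, $\ |\int\nabla\phi\cdot\nabla p\,d\rho|\le C\|\phi\|_\infty$. Moreover,
\[
\int\frac{|\nabla g|^2}{(\tau+|g|)^2}\,d\rho\le\frac C\tau,\qquad\int_{\{|g|\le\tau\}}|\nabla g|^2\,d\rho\le C\tau .
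\]
\item[(d)] If $\pi\ge0$ is a measure on $\Omega^2$ with $\pi_0\le\rho$ and $\int|x-x'|^2d\pi\le W^2$, then
\[
\int|\psi_\tau(g(x'))-\psi_\tau(g(x))|\,d\pi\le CW/\sqrt\tau .
\]
\item[(e)] Let $d\ge2$, let $\mu$ be supported on at most $N$ points, and let $p$ be a potential for $\gamma\in\Gamma_\le(\rho,\mu)$. Then $\gamma_0=\rho|_{\{p>0\}}$ and $\rho(0<p<\tau)\le CN^{2/d}\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $h=s\sqrt d$. The ball of radius $s$ lies in the convex hull of the vectors $\pm he_l$, and $B_x$ is convex and nonnegative. Hence
\[
R_p(x,s)\le\sum_{l=1}^d\big[h^2+p(x+he_l)+p(x-he_l)-2p(x)\big].
\]
On a segment parallel to $e_l$, the integral of the second difference of $p$ telescopes and is at most $2Lh^2$. Integrate over a cube containing $\Omega$, and use that the density of $\rho$ is bounded.

(b) For $|e|\le s$, testing the infimum $Qp(y)$ at $x'+e$ gives
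\[
S_p(x',y)\ge e\cdot y+U(x')-U(x'+e)\ge e\cdot(y-\nabla U(x))-B_x(x'+e-x).
\]
Bound the last term by $R_p(x,2s)$ and optimize in $e$.

(c) The measure $D^2U$ is positive semidefinite, so its variation on a ball is controlled by that of $\Delta U$, and hence by the local Lipschitz constant of $U$. Thus $\nabla p$ is bounded in $BV\cap L^\infty$ on a ball containing a neighbourhood of $\Omega$, uniformly over $\mathcal S$. Its product with the density of $\rho$ has $BV(\R^d)$ norm at most $C$, and the first claim follows by integrating by parts. Apply it to $p$ and $q$ with $\phi=\int_0^g(\tau+|t|)^{-2}dt$, for which $|\phi|\le1/\tau$. This proves the second claim, which implies the third.

(d) For real $v,v'$ we have $|\psi_\tau(v')-\psi_\tau(v)|\le3|v'-v|/(\tau+|v|)$. This is clear if $|v|\le2\tau$. Otherwise the left side, which is at most $1$, vanishes unless $|v'-v|\ge|v|-\tau\ge(\tau+|v|)/3$. Use this inequality and \eqref{taylor} where $|x-x'|\le s$, and Markov's inequality elsewhere. By (a), (c) and Cauchy--Schwarz, the integral is at most $CW/\sqrt\tau+Cs^2/\tau+W^2/s^2$. Take $s^2=W\sqrt\tau$.

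(e) We have $T_p=\id$ a.e.\ on $\{p=0\}$. The restriction of $\gamma_0$ to this set is therefore dominated by both $\rho$ and $\mu$, so it vanishes. With \eqref{pot}, this gives $\gamma_0=\rho|_{\{p>0\}}$.

Put $h=N^{-1/d}$. By (c) with $q=0$, the part of $\{0<p<\tau\}$ where $|\nabla p|\ge h$ has mass at most $C\tau/h^2$. For $\rho$-a.e.\ $x$ in the remaining part, $y=T_p(x)$ is an atom of $\mu$ with
\[
|x-y|<h,\qquad Qp(y)-\tau<|x-y|^2/2<Qp(y).
\]
For fixed $y$ these conditions define a set of volume at most $Ch^{d-2}\tau$, since $r^{d-1}dr\le h^{d-2}\,r\,dr$ for $r<h$. Summing over the atoms gives $CNh^{d-2}\tau=C\tau/h^2$.
\end{proof}

\section{Proofs of Lemma \ref{dual} and Proposition \ref{exact}}

\begin{proof}[Proof of Lemma \ref{dual}]
A plan is optimal exactly when it maximizes $\int(\lambda-c)\,d\gamma$. Let $p$ be a potential for $\gamma$, and put $r=\lambda-Qp\ge0$. Since $\lambda-c(x,y)\le p(x)+r(y)$, every plan has value at most $\int p\,d\eta+\int r\,d\mu$. By \eqref{pot}, $\gamma$ attains this bound.

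Conversely, let $\gamma$ be optimal. Add an isolated point $\infty$ to $\Omega$, with source mass $|\mu|+1$ and target mass $|\eta|+1$. Use the cost $c-\lambda$ on $\Omega^2$ and $0$ elsewhere. Then $\gamma$ extends to an optimal balanced plan, with mass $1+|\gamma|$ at $(\infty,\infty)$. Take continuous Kantorovich potentials, normalized to vanish at $\infty$, and change their signs. We obtain continuous $p_0,r\ge0$ on $\Omega$ with $p_0(x)+r(y)\ge\lambda-c(x,y)$. Equality holds $\gamma$-a.e., $p_0=0$ $(\eta-\gamma_0)$-a.e., and $r=0$ $(\mu-\gamma_1)$-a.e. Define
\[
p(x)=\max_{y\in\Omega}\big(\lambda-r(y)-c(x,y)\big)_+ .
\]
Then $p\in\mathcal S$ and $0\le p\le\lambda$. On $\Omega$ we have $p\le p_0$ and $\lambda-r\le Qp\le\lambda$. These inequalities imply \eqref{pot}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exact}]
Let $p$ be a potential for $\gamma^j$. The set $\{y:S_p(x,y)=0\}$ is closed and convex, so it contains $\hat T^j(x)$ for $\bar\mu^j$-a.e.\ $x$. The plan $(\id,\hat T^j)_\#\bar\mu^j$ has the same first marginal as $\gamma^j$, and its second marginal is all of $\hat\mu^j$. Hence $p$ is a potential for it, and it is optimal. The identity follows from $|\hat\mu^j|=|\gamma^j|$ and
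\[
\int|x-y|^2\,d\gamma^j=\int|x-\hat T^j(x)|^2\,d\bar\mu^j+V(\gamma^j).\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{relax}}

We introduce a value function with two parameters. The first moves the atoms, and the second switches on a test function. We bound the mixed derivative in one order and read it in the other. The case $K=0$ is trivial, so let $K\ge1$.

\subsection{The value function}

Put $\Lambda=2L^2$ and $\beta(z)=-z+\frac\Lambda2\log\cosh(z/\Lambda)$. The function $-\beta'(z)=1-\frac12\tanh(z/\Lambda)$ is decreasing and $1/(2\Lambda)$-Lipschitz, with values in $(1/2,3/2)$. Fix $f\in C_c^\infty(\R^d)$ and $h_0,\dots,h_K\in\R$, and put
\[
H=\|f\|_\infty+\|\nabla f\|_2+\Big(\sum_{k=0}^Km_kh_k^2\Big)^{1/2}.
\]
For $t\in[0,1]$, $s\in\R$ and $w\in\R^{K+1}$, let $y_k(t)=(1-t)y_k+ty'_k$ and
\begin{gather*}
\ell_0=w_0+sf,\qquad\ell_k=w_k-c(\cdot,y_k(t))\quad(k\ge1),\\
J(t,s,w)=\int\max_k\ell_k\,d\rho+\sum_{k=0}^Km_k\,\beta(w_k-b_k-sh_k),\qquad\Phi(t,s)=\inf_wJ(t,s,w).
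\end{gather*}
The function $\Phi$ is Lipschitz in $t$. It is convex in $s$, because $J$ is jointly convex in $(s,w)$.

We have $\int\max_k\ell_k\,d\rho\ge\sum_k\int\ell_k\,d\sigma_k$, and $\beta(z)+z$ is nonnegative and coercive. So a minimizer exists if $m_0>0$. If $m_0=0$, minimize with the index $0$ omitted, and then take the largest $w_0$ such that $\ell_0\le\max_{k\ge1}\ell_k$ on $\Omega$. This again minimizes $J$. In this case, terms with denominator $m_0$ or $a_0$ are omitted, here and in the next section. The same lower bound and \eqref{pot} show that $w=b$ is a minimizer for $t=s=0$.

The derivative of $w\mapsto\int\max_k\ell_k\,d\rho$ in a direction $e$ is the integral of the largest $e_k$ among the indices attaining the maximum. Its subdifferential thus consists of the mass vectors of decompositions of $\rho$ whose $k$-th piece is concentrated where $\ell_k$ is maximal. At a minimizer there is therefore such a decomposition with masses
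\begin{equation}\label{foc}
a_k=-m_k\,\beta'(w_k-b_k-sh_k)\in[m_k/2,\,3m_k/2].
\end{equation}
In particular, with our choice of $w_0$ when $m_0=0$, every $\ell_k$ is maximal somewhere in $\Omega$. Hence
\begin{equation}\label{osc}
|w_k-w_l|\le L^2/2+|s|\,\|f\|_\infty\qquad\text{for all }k,l .
\end{equation}
From now on $|s|$ is small, depending on $f$ but not on $t$. Then $P:=\max_k\ell_k-\ell_0$ satisfies $0\le P\le L^2$. Also, $\ell_0-\ell_k$ is strictly convex for $k\ge1$, so its zero set is Lebesgue null.

\subsection{Dependence of the cells on $s$}

For all but finitely many $t$ the points $y_k(t)$ are distinct. Fix such a $t$. Let $w,a_k,P$ correspond to the parameter $0$, and $\tilde w,\tilde a_k,\tilde P$ to the parameter $s$. For $k\ge1$, let $(X_k,\tilde X_k)$ be the optimal coupling of the normalized $k$-th pieces of the two decompositions, with midpoint $M_k$. Set
\[
\alpha^2=\sum_{k\ge0}\frac{(\tilde a_k-a_k)^2}{m_k},\qquad\Delta^2=\sum_{k\ge1}m_k\,\E|X_k-\tilde X_k|^2 .
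\]
We claim that
\begin{equation}\label{cells}
\alpha+\Delta\le C|s|H .
\end{equation}

For distinct $k,l\ge1$, the difference $\ell_k-\ell_l$ is affine in $(x,w)$ and nonconstant in $x$. Therefore $M_k$ lies in the set where $k$ maximizes $(w_l+\tilde w_l)/2-c(\cdot,y_l(t))$ over $l\ge1$, and these sets have null intersections. By \eqref{mid},
\begin{equation}\label{pack}
\sum_{k\ge1}\sqrt{a_k\tilde a_k}\,\operatorname{Law}(M_k)\le\rho .
\end{equation}
Using the index $k$ in both maxima, and the parallelogram identity, we get
\[
(P+\tilde P)(M_k)\ge P(X_k)+\tilde P(\tilde X_k)+\tfrac14|X_k-\tilde X_k|^2+s\big(f(\tilde X_k)-f(M_k)\big).
\]
Write $P_k=\E P(X_k)$ and $\tilde P_k=\E\tilde P(\tilde X_k)$, so that $\int(P+\tilde P)\,d\rho=\sum_{k\ge1}(a_kP_k+\tilde a_k\tilde P_k)$. Integrating $P+\tilde P\ge0$ against \eqref{pack} and rearranging gives
\begin{multline}\label{key}
\sum_{k\ge1}\sqrt{a_k\tilde a_k}\;\E\Big[\tfrac14|X_k-\tilde X_k|^2+s\big(f(\tilde X_k)-f(M_k)\big)\Big]\\
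\le\frac12\sum_{k\ge1}\big(\sqrt{\tilde a_k}-\sqrt{a_k}\big)^2(P_k+\tilde P_k)+\frac12\sum_{k\ge1}(\tilde a_k-a_k)(\tilde P_k-P_k).
\end{multline}

Expand $f$ at $\tilde X_k$, and use $\sum_{k\ge1}m_k\E|\nabla f(\tilde X_k)|^2\le2\|\nabla f\|_2^2$. The left side of \eqref{key} is then at least
\[
\tfrac18\Delta^2-C|s|H\Delta-C|s|\,\|D^2f\|_\infty\Delta^2 .
\]
The first term on the right is at most $L^2\alpha^2/2$, because $(\sqrt{\tilde a_k}+\sqrt{a_k})^2\ge2m_k$. For the second term, note that
\[
\big|\tilde P_k-P_k-(\tilde w_k-w_k)+(\tilde w_0-w_0)\big|\le|s|H+L\,\E|X_k-\tilde X_k| .
\]
Since $\sum_{k\ge0}(\tilde a_k-a_k)=0$, relation \eqref{foc} and the properties of $\beta'$ give
\begin{align*}
\sum_{k\ge1}(\tilde a_k-a_k)\big[(\tilde w_k-w_k)-(\tilde w_0-w_0)\big]
&=\sum_{k\ge0}(\tilde a_k-a_k)(\tilde w_k-w_k)\\
&\le-2\Lambda\alpha^2+|s|H\alpha .
\end{align*}
So the right side of \eqref{key} is at most $(L^2/2-\Lambda)\alpha^2+\frac L2\alpha\Delta+C|s|H\alpha$. As $\Lambda=2L^2$ and $\frac L2\alpha\Delta\le L^2\alpha^2+\frac1{16}\Delta^2$, we obtain
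\[
\tfrac1{16}\Delta^2+\tfrac12L^2\alpha^2\le C|s|H(\alpha+\Delta)+C|s|\,\|D^2f\|_\infty\Delta^2 .
\]
For small $|s|$ the last term is absorbed, and \eqref{cells} follows.

\subsection{Exchanging the derivatives}

For $t$ as above all ties are null sets. Hence $J$ is differentiable in $t$ at both minimizers, with
\[
\partial_tJ(t,0,w)=\sum_{k\ge1}a_k\,(y'_k-y_k)\cdot\E[X_k-y_k(t)]
\]
and the analogous formula at $(t,s,\tilde w)$. These derivatives equal $\partial_t\Phi(t,0)$ and $\partial_t\Phi(t,s)$ whenever the latter exist, since $J$ touches $\Phi$ from above. By Cauchy--Schwarz and \eqref{cells}, for a.e.\ $t$,
\[
|\partial_t\Phi(t,s)-\partial_t\Phi(t,0)|\le W\big(L\alpha+\tfrac32\Delta\big)\le C|s|WH .
\]
Integration in $t$ gives
\begin{equation}\label{mixed}
\big|\Phi(1,s)-\Phi(1,0)-\Phi(0,s)+\Phi(0,0)\big|\le C|s|WH .
\end{equation}

Now let $w$ be the minimizer at $(t,s)=(1,0)$, let $\sigma_k^*$ be its decomposition, with masses $a_k$, and put $z=w-b$. Ties involving the index $0$ are null, even if some of the atoms coincide. So $J(1,\cdot,w)$ is differentiable at $s=0$, with derivative $\int f\,d\sigma_0^*+\sum_kh_ka_k$. It touches the convex function $\Phi(1,\cdot)$ from above at $0$, so $\Phi(1,\cdot)$ has the same derivative there. In the same way, using the minimizer $b$, we get $\partial_s\Phi(0,0)=\int f\,d\sigma_0+\sum_kh_km_k$. Dividing \eqref{mixed} by $|s|$ and letting $s\to0$ yields
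\[
\Big|\int f\,d(\sigma_0^*-\sigma_0)+\sum_{k\ge0}h_k(a_k-m_k)\Big|\le CWH .
\]
The objects $z$ and $\sigma_k^*$ do not depend on $f$ or $h$. Taking $h=0$ proves \eqref{r2} for $f\in C_c^\infty$, and mollification with a cutoff gives the general case. Taking $f=0$ and $h_k=(a_k-m_k)/m_k$ gives $\sum_k(a_k-m_k)^2/m_k\le CW^2$.

By \eqref{osc}, we have $p^*\in\mathcal S$ and $|z_k-z_l|\le L^2/2+\lambda\le L^2$. Since $\sum_ka_k=\sum_km_k$, relation \eqref{foc} shows that the $z_k$ are neither all positive nor all negative. Hence $|z_k|\le L^2$. On this range, \eqref{foc} gives $m_k|z_k|\le C|a_k-m_k|$, which completes the proof of \eqref{r1}. \qed

\section{Proof of Proposition \ref{target}}

All quantities to be estimated are at most $C$, so we may assume $\eps\le1$. Put $W=\eps^{3/2}$. Until the last subsection, $\mu$ and $\mu'$ are finitely supported, and $\gamma,\gamma'$ are any optimal plans, with potentials $p,p'$.

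\subsection{The approximate solution}

Choose $\pi\in\Gamma_\le^*(\mu,\mu')$ and put $\kappa=\mu-\pi_0$, so that $|\kappa|\le W^2/\lambda$. Multiply the completion $\tilde\pi$ by $d\gamma_1/d\mu$ in the first variable. Write the result as $\sum_{k=1}^Km_k\delta_{(y_k,y'_k)}$, with distinct pairs and $m_k>0$. Then
\[
\sum_{k\ge1}m_k\delta_{y_k}=\gamma_1,\qquad\sum_{k\ge1}m_k\delta_{y'_k}\le\mu'+\kappa,\qquad\sum_{k\ge1}m_k|y_k-y'_k|^2\le W^2 .
\]
Split $\gamma$ proportionally as $\sum_{k\ge1}\sigma_k\otimes\delta_{y_k}$ with $|\sigma_k|=m_k$, and apply Proposition \ref{relax}. Define
\[
\rho^*=\sum_{k\ge0}\frac{m_k}{a_k}\sigma_k^*,\qquad\gamma^*=\sum_{k\ge1}\frac{m_k}{a_k}\sigma_k^*\otimes\delta_{y'_k}.
\]
Then $\gamma_1^*\le\mu'+\kappa$, $Qp^*(y'_k)=b_k+z_k$, and $S_{p^*}=0$ $\gamma^*$-a.e. Moreover $|\rho^*|=|\rho|$, and Jensen's inequality with \eqref{r1} gives $\|d\rho^*/d\rho-1\|_2\le CW$. By \eqref{r1} and the Poincar\'e inequality, for Lipschitz $\phi$,
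\begin{equation}\label{star}
|\gamma_0^*-(\rho-\sigma_0^*)|\le\sum_{k\ge0}|a_k-m_k|\le CW,\qquad\int\phi\,d(\rho-\rho^*)\le CW\|\nabla\phi\|_2 .
\end{equation}

The number $|z_k|+L|y_k-y'_k|$, read as $|z_0|$ for $k=0$, bounds $p-p^*$ from above $\sigma_k$-a.e.\ and $p^*-p$ from above $\sigma^*_k$-a.e. Hence $\|p-p^*\|_2\le CW$. Let $Z=\{|p-p^*|\ge\eps\}$. Markov's inequality, and Lemma \ref{tools}(c) outside $Z$, give
\begin{equation}\label{near}
\rho(Z)\le C\eps,\qquad\|\nabla p-\nabla p^*\|_2^2\le C\eps .
\end{equation}

\subsection{Comparison of the maps}

Put $g=p^*-p'$ and $G=Qp^*-Qp'$. Since $g(x)-G(y)=(S_{p^*}-S_{p'})(x,y)$,
\begin{equation}\label{order}
g(x)\le G(y)\quad\gamma^*\text{-a.e.},\qquad g(x)\ge G(y)\quad\gamma'\text{-a.e.}
\end{equation}
Let
\[
\phi=(g-\eps)_+,\qquad q=p'+\phi=\max(p',p^*-\eps)\in\mathcal S,\qquad\Psi=Qq-Qp'.
\]
Monotonicity of $Q$ gives $(G-\eps)_+\le\Psi\le C$. For the completion of $\gamma'$ we have $S_q(x,y)=\phi(x)-\Psi(y)$ a.e., so
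\begin{equation}\label{gap}
D:=\int S_q(x,T_{p'}(x))\,d\rho\le\int\phi\,d\rho-\int\Psi\,d\gamma'_1 .
\end{equation}

We estimate $\phi$ on each piece $\sigma_k^*$. If $k\ge1$ and $Qp'(y'_k)<\lambda$, we use the bound $\phi\le\Psi(y'_k)$ from \eqref{order}. Since $\mu'=\gamma'_1$ on $\{Qp'<\lambda\}$, these indices contribute at most $\int\Psi\,d\gamma_1'+C|\kappa|$ to $\int\phi\,d\rho^*$. If $Qp'(y'_k)=\lambda$, then $g\le G(y'_k)=b_k+z_k-\lambda\le z_k$. If $k=0$, then $g\le p^*=z_0$. In the last two cases $\phi\le(z_k-\eps)_+\le z_k^2/\eps$. By \eqref{r1},
\[
\int\phi\,d\rho^*\le\int\Psi\,d\gamma'_1+CW^2/\eps .
\]
Together with \eqref{star} and \eqref{gap}, this gives $D\le CW\|\nabla\phi\|_2+C\eps^2$.

Let $I=\|\nabla\phi\|_1=\|T_q-T_{p'}\|_1$, so that $\|\nabla\phi\|_2^2\le2LI$. Lemma \ref{tools}(a,b), applied to $q$ with $x'=x$ and $s=\eps$, yields $I\le D/\eps+C\eps\le C\sqrt{\eps I}+C\eps$. Therefore
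\begin{equation}\label{trunc}
\|\nabla(g-\eps)_+\|_1\le C\eps .
\end{equation}

On $\{p-p'>2\eps\}\setminus Z$ we have $g>\eps$. So \eqref{near} and \eqref{trunc} imply
\[
\int_{\{p-p'>2\eps\}}|\nabla p-\nabla p'|^2\,d\rho\le C\eps .
\]
Repeating the construction with $\mu$ and $\mu'$ exchanged gives the same bound on $\{p'-p>2\eps\}$. Lemma \ref{tools}(c) covers the remaining set. With \eqref{near}, we conclude that
\begin{equation}\label{maps}
\|T_p-T_{p'}\|_2^2+\|T_{p^*}-T_{p'}\|_2^2\le C\eps .
\end{equation}

\subsection{Comparison of the untransported masses}

Put $\sigma'_0=\rho-\gamma'_0$. We claim that
\begin{equation}\label{holes}
|\sigma'_0-\sigma_0^*|\le C\eps .
\end{equation}
Let $t=\max(z_0,-\eps)$, $E=\{g>t\}$, $F=\{G>t\}$ and $r'=\lambda-Qp'\in[0,\lambda]$. We have
\begin{equation}\label{three}
\lambda\le p'(x)+r'(y)+c(x,y),\qquad\text{with equality }\gamma'\text{-a.e.}
\end{equation}
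We compare the integrals of these three terms over $\{x\in E\}$ under $\gamma^*$ and $\gamma'$. By \eqref{pot} and \eqref{star},
\[
\int_Ep'\,d\gamma_0^*\le\int_Ep'\,d\rho+CW=\int_Ep'\,d\gamma'_0+CW .
\]
By \eqref{order}, $x\in E$ implies $y\in F$ under $\gamma^*$, and $y\in F$ implies $x\in E$ under $\gamma'$. Hence
\[
\int_{\{x\in E\}}r'\,d\gamma^*\le\int_Fr'\,d(\mu'+\kappa)\le\int_Fr'\,d\gamma'_1+W^2\le\int_{\{x\in E\}}r'\,d\gamma'+W^2 .
\]
Finally,
\[
\int_{\{x\in E\}}c\,d\gamma^*\le\frac12\int_E|\nabla p^*|^2d\rho+CW,\qquad\int_{\{x\in E\}}c\,d\gamma'=\frac12\int_E|\nabla p'|^2d\rho .
\]
Thus \eqref{three} gives
\[
\lambda\big(\gamma_0^*(E)-\gamma'_0(E)\big)\le\frac12\int\nabla(g-t)_+\cdot\nabla(p^*+p')\,d\rho+CW .
\]
As $t\ge-\eps$, the function $(g-t)_+$ is the sum of $(g-\max(t,\eps))_+$ and a Lipschitz function bounded by $2\eps$. By \eqref{trunc} for the first summand and Lemma \ref{tools}(c) for the second, the right side is at most $C\eps$. Using \eqref{star} again,
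\begin{equation}\label{onE}
\sigma'_0(E)\le\sigma_0^*(E)+C\eps .
\end{equation}

Since $p'=0$ $\sigma_0'$-a.e., the part of $\sigma'_0$ outside $E$ is concentrated on $\{p^*\le t\}$. There are two cases.
\begin{itemize}
\item If $t=z_0$, then $\sigma_0^*(E)=0$. Also $\sigma_0^*=\rho\ge\sigma_0'$ on $\{p^*\le t\}$, because ties with the index $0$ are null.
\item If $z_0<t=-\eps$, then $|\sigma_0^*|\le\frac32m_0\le CW^2/\eps^2=C\eps$ by \eqref{r1}. Also $\{p^*\le t\}\subset Z$, and $\rho(Z)\le C\eps$.
\end{itemize}
In both cases \eqref{onE} gives $|(\sigma'_0-\sigma_0^*)_+|\le C\eps$. Since $|a_0-m_0|\le CW$, it follows that $|\sigma'_0|\le|\sigma_0|+C\eps$. Exchanging $\mu$ and $\mu'$ gives $|\sigma_0|\le|\sigma'_0|+C\eps$. So the masses of $\sigma'_0$ and $\sigma_0^*$ differ by at most $C\eps$, and \eqref{holes} follows.

\subsection{Comparison of the marginals}

Let $\nu^*=\sum_{k\ge1}a_k\delta_{y'_k}=(T_{p^*})_\#(\rho-\sigma_0^*)$. Moving the mass $\min(m_k,a_k)$ from $y_k$ to $y'_k$ shows that $\OPT(\gamma_1,\nu^*)\le CW$. Since $\gamma'_1=(T_{p'})_\#(\rho-\sigma'_0)$, estimates \eqref{push}, \eqref{maps} and \eqref{holes} give $\OPT(\nu^*,\gamma'_1)\le C\eps$. By \eqref{tri}, $\OPT(\gamma_1,\gamma'_1)\le C\eps$.

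Now let $d\ge2$ and let $\mu$ have at most $N$ atoms. By Lemma \ref{tools}(e), $\sigma_0=\rho|_{\{p=0\}}$. By Lemma \ref{tools}(c), $\|\nabla(\psi_\tau\circ p)\|_2\le C/\sqrt\tau$. For $\tau\le1$, Lemma \ref{tools}(e) and \eqref{r2} therefore give
\begin{align*}
|(\sigma_0^*-\sigma_0)_+|=\sigma_0^*(p>0)&\le\rho(0<p<\tau)+\int\psi_\tau(p)\,d(\sigma_0^*-\sigma_0)\\
&\le CN^{2/d}\tau+CW/\sqrt\tau .
\end{align*}
For $\tau=\eps N^{-4/(3d)}$ this is at most $CN^{2/(3d)}\eps$. With $|a_0-m_0|\le CW$ and \eqref{holes}, we obtain $|\gamma_0-\gamma_0'|=|\sigma_0-\sigma_0'|\le CN^{2/(3d)}\eps$.

\subsection{General targets}

Quantize $\mu,\mu'$ on grids of mesh tending to zero, obtaining $\mu_n,\mu'_n$. By \eqref{tri}, $\OPT(\mu_n,\mu'_n)\le C\eps^3$ for large $n$. Choose optimal plans and potentials for these targets. Along a subsequence the plans converge weakly, and the potentials and their $Q$-transforms converge locally uniformly. By convexity, the gradients of the potentials converge a.e.

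Each condition in \eqref{pot} says that a nonnegative continuous function has integral zero, so it passes to the limit. By Lemma \ref{dual}, the limit plans are optimal. The bound on the maps passes to the limit by dominated convergence. The bound on the second marginals passes to the limit because $\OPT$ is weakly lower semicontinuous, by compactness of plans. \qed

\section{Proof of Proposition \ref{source}}

Put $W=\eps^{3/2}$. Then $\int|x-x'|^2d\pi\le W^2$, and the masses of $\rho-\pi_0$ and $\mu^0-\pi_1$ are at most $W^2/\lambda$. Let $p'$ be a potential for $\gamma'$, and put $g=p-p'$, $G=Qp-Qp'$ and $\nu'=\mu^0-\gamma'_0$.

\subsection{A comparison inequality}

For every continuous nondecreasing $\psi$ with $\psi(0)=0$, we claim that
\begin{multline}\label{flux}
\int\big[\psi(g(x))-\psi(G(y))\big]d\gamma'+\int\psi(p)\,d\nu'+\int|\psi(Qp-\lambda)|\,d(\gamma_1-\gamma'_1)_+\\
\le\int\psi(g)\,d(\mu^0-\rho).
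\end{multline}
All terms on the left are nonnegative, because $g(x)-G(y)=S_p(x,y)$ $\gamma'$-a.e.

Since $g=p$ $\nu'$-a.e., the first two terms add up to $\int\psi(g)\,d\mu^0-\int\psi(G)\,d\gamma'_1$. By \eqref{pot}, $G=Qp-\lambda\le0$ a.e.\ for $(\gamma_1-\gamma'_1)_+$, while $Qp=\lambda$ and $G\ge0$ a.e.\ for $(\gamma'_1-\gamma_1)_+$. So the third term is at most $\int\psi(G)\,d(\gamma'_1-\gamma_1)$. Finally, $\int\psi(G)\,d\gamma_1\ge\int\psi(g)\,d\rho$, because $g(x)\le G(y)$ $\gamma$-a.e.\ and $g\le0$ $(\rho-\gamma_0)$-a.e. This proves \eqref{flux}.

\subsection{The barycentric map}

Take $\psi=\id$, and call the right side of \eqref{flux} $D$. Since $S_p(x,x)\le p(x)$, the completion $\tilde\gamma'$ satisfies $\int S_p\,d\tilde\gamma'\le D$. To bound $D$, integrate $g(x')-g(x)$ against $\pi$. Use \eqref{taylor} where $|x-x'|\le\eps$, and the bound $2L|x-x'|^2/\eps$ elsewhere. The unmatched masses contribute at most $CW^2$. By Lemma \ref{tools}(a),
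\begin{equation}\label{Dup}
D\le W\|\nabla g\|_2+C\eps^2 .
\end{equation}

Let $\Pi(dx,dx',dy)=\pi(dx,dx')\,\tilde\gamma'(dy\,|\,x')$. The set $\{|x-x'|>\eps\}$ has $\Pi$-mass at most $\eps$. On its complement, apply Lemma \ref{tools}(a,b) with $s=\eps$ to $p$ and to $p'$. Since $S_{p'}=0$ $\tilde\gamma'$-a.e., we get
\[
\int|y-T_p(x)|\,d\Pi\le D/\eps+C\eps,\qquad\int|y-T_{p'}(x)|\,d\Pi\le C\eps .
\]
Hence $\|\nabla g\|_2^2\le2L\|\nabla g\|_1\le C(D/\eps+\eps)$. Inserting this in \eqref{Dup} gives $D\le C\eps\sqrt D+C\eps^2$. Therefore
\begin{equation}\label{L1}
D\le C\eps^2,\qquad\int|y-T_p(x)|\,d\Pi\le C\eps .
\end{equation}
We have $\tilde\gamma'(\cdot\,|\,x')\ge\theta(x')\gamma'(\cdot\,|\,x')$. So Jensen's inequality gives $\int\theta(x')|\hat T(x')-T_p(x)|\,d\pi\le C\eps$. The triangle inequality through $T_p(x)$ then gives
\[
V(\gamma')\le L\int|y-\hat T(x')|\,d\gamma'(x',y)\le C\eps+CW^2\le C\eps .
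\]

\subsection{The marginals}

The function $\xi=Qp/\lambda$ is Lipschitz, and $0\le\xi\le p/\lambda\le1$. It equals $1$ a.e.\ for $(\gamma'_1-\gamma_1)_+$. By \eqref{flux} with $\psi=\id$, and by \eqref{pot},
\[
|(1-\xi)(\gamma_1-\gamma'_1)|\le D/\lambda,\qquad|\xi\tilde\gamma'_1-\xi\gamma'_1|=|\xi\nu'|\le D/\lambda,\qquad\xi\gamma_1=\xi\,(T_p)_\#\rho .
\]
Push $\min\{\xi(T_p(x)),\xi(y)\}\,\Pi$ forward by $(x,x',y)\mapsto(T_p(x),y)$. The result belongs to $\Gamma_\le(\xi\gamma_1,\xi\tilde\gamma'_1)$, and its partial transport cost is at most $C\int|y-T_p(x)|\,d\Pi+CW^2$. Now \eqref{L1}, \eqref{tri} and subadditivity give $\OPT(\gamma_1,\gamma'_1)\le C\eps$. In particular, $|\gamma|$ and $|\gamma'|$ differ by at most $C\eps$.

Let $d\ge2$, let $\mu$ have at most $N$ atoms, and put $A=\{p>0\}$ and $\tau=\eps N^{-4/(3d)}$. By \eqref{flux} with $\psi=\psi_\tau$ and Lemma \ref{tools}(d), we have $\int\psi_\tau(p)\,d\nu'\le CW/\sqrt\tau$. Using Lemma \ref{tools}(d,e) once more,
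\begin{align*}
\int1_A(x)(1-\theta(x'))\,d\pi&\le\rho(0<p<\tau)+\int|\psi_\tau(p(x))-\psi_\tau(p(x'))|\,d\pi+\int\psi_\tau(p)\,d\nu'\\
&\le CN^{2/d}\tau+CW/\sqrt\tau\le CN^{2/(3d)}\eps .
\end{align*}
Since $\rho(A)=|\gamma|$, we also have $\int(\theta(x')-1_A(x))\,d\pi\le|\gamma'|-|\gamma|+W^2/\lambda\le C\eps$. The identity $|\theta-1_A|=2\cdot1_A(1-\theta)+(\theta-1_A)$ finishes the proof. \qed

\section{Proof of Theorem \ref{main}}

Estimate \eqref{m1} follows from Proposition \ref{exact} and from Proposition \ref{source} with $\eps=\delta_0^{1/3}$, or with $\eps\downarrow0$ if $\delta_0=0$. The lower bound in \eqref{m3} is \eqref{push}.

Since $|\mu^0|\le|\rho|+1/\lambda$, the remaining bounds are trivial for $\delta>1$. Otherwise take any $\eps\in(0,1]$ with $\eps^3\ge\delta$. Let $\gamma,\gamma'$ and $p,p'$ be given by Proposition \ref{target} for $\mu^i,\mu^j$. Fix $\pi\in\Gamma_\le^*(\rho,\mu^0)$, and apply Proposition \ref{source} to the pairs $(\gamma,\gamma^i)$ and $(\gamma',\gamma^j)$.

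We have $\OPT(\hat\mu^i,\gamma^i_1)\le V(\gamma^i)$, and likewise for $j$. So consecutive measures in the list
\[
\hat\mu^i,\quad\gamma_1^i,\quad\gamma_1,\quad\gamma'_1,\quad\gamma_1^j,\quad\hat\mu^j
\]
have OPT cost at most $C\eps$. By \eqref{tri}, $\OPT(\hat\mu^i,\hat\mu^j)\le C\eps$.

Let $\theta^i,\theta^j$ be the densities of $\bar\mu^i,\bar\mu^j$ with respect to $\mu^0$. Then
\[
\int|u^i-u^j|^2\,d(\bar\mu^i\wedge\bar\mu^j)\le C\eps^3+\int\min(\theta^i,\theta^j)(x')\,|\hat T^i(x')-\hat T^j(x')|^2\,d\pi .
\]
Insert $T_p(x)$ and $T_{p'}(x)$ in the last difference. All four maps take values in $\Omega$, so the two propositions bound the integral by $C\eps$.

In the setting of \eqref{m3}, Lemma \ref{tools}(e) gives $\gamma_0=\rho|_{\{p>0\}}$ and $\gamma_0'=\rho|_{\{p'>0\}}$. Hence
\begin{align*}
|\bar\mu^i-\bar\mu^j|\le{}&C\eps^3+\int|\theta^i(x')-1_{\{p>0\}}(x)|\,d\pi+|\gamma_0-\gamma_0'|\\
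&+\int|1_{\{p'>0\}}(x)-\theta^j(x')|\,d\pi\ \le\ CN^{2/(3d)}\eps .
\end{align*}
Letting $\eps\downarrow\delta^{1/3}$ proves \eqref{m2} and \eqref{m3}. \qed

\section{Proof of Proposition \ref{sharp}}

Except in (b), let $\rho$ be Lebesgue measure on $\Omega$ and let $\lambda>2d$. Between measures of equal mass, OPT is then balanced quadratic transport.

(a) Obtain $\mu^0$ from $\rho$ by projecting the slab $\{|x_1|<t\}$ onto $\{x_1=0\}$, so that $\delta_0\le Ct^3$. Let $\mu^j=2^{d-1}(\delta_{e_1}+\delta_{-e_1})$. Sending each point to its nearest atom, with ties split evenly, is optimal. This plan has $V(\gamma^j)=2^dt$.

(b) Let $\lambda=1/2$, and let $\rho$ be Lebesgue measure on $\Omega\cap\{x_1\le0\}$. Let $\mu^i$ and $\mu^j$ be uniform, of mass $2^{d-1}t$, on the sections $\{x_1=1\}$ and $\{x_1=1-t\}$ of $\Omega$. Then $\delta\le2^{d-1}t^3$. Let $\gamma^i=0$, and let $\gamma^j$ move the slab $\{-t<x_1<0\}$ along $e_1$ onto $\mu^j$. In each plan, every source point $x$ achieves the largest value of $(\lambda-c(x,y))_+$ over the support of the target, so both plans are optimal. Thus $\hat\mu^i=0$, $\hat\mu^j=\mu^j$ and $\OPT(\hat\mu^i,\hat\mu^j)=2^{d-2}t$.

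(c) We use a three-atom example of the kind introduced in \cite{OAI}. Let $\mu^i,\mu^j$ be the images of $\rho$ under the gradients of the convex functions $\max(|x_1|,t)$ and $\max(|x_1|,t(1+x_2))$. These gradients are optimal maps. The two measures agree at $\pm e_1$, and each has one more atom, of mass $2^dt$, located at $0$ and $te_2$ respectively. So $\delta\le2^dt^3$. The maps differ by at least $1$ where $|x_1|$ lies between $t$ and $t(1+x_2)$, and this set has volume $2^{d-1}t$.

(d) Divide $\Omega$ into $N=n^d$ equal cubes with centres $y_k$, and put $R=1/(2n)$. Obtain $\mu^0$ from $\rho$ by pushing each shell $\{(1-t)R\le|x-y_k|\le R\}$ radially onto its outer sphere. The total moved mass is comparable to $t$, and $\delta_0\le Ct^3n^{-2}$. Let $\gamma^i$ send to each $y_k$ the inner ball and one hemisphere, and let $\gamma^j$ use the opposite hemispheres. Take $\mu^i=\mu^j$ to be their common second marginal. Both plans have the potential $\max_k(R^2/2-c(\cdot,y_k))_+$, so both are optimal. Finally, $|\bar\mu^i-\bar\mu^j|$ equals the total moved mass.

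(e) With $y_k$ and $R$ as in (d), let $\mu^i$ give each $y_k$ the mass $\rho(B(y_k,R))$, and let $\mu^j$ be its translate by $Re_1$. Then $\delta\le Cn^{-2}$. The potential in (d) and its translate show that it is optimal to send to each atom the ball of radius $R$ around it. Each of these balls lies in the corresponding cube, so the symmetric difference of the two unions has a positive volume independent of $n$. Hence $|\bar\mu^i-\bar\mu^j|\ge1/C$. \qed

\end{document}
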